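\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cP{\mathcal{P}}
\def\rw{\mathrm{w}}
\def\rmm{\mathrm{m}}
\def\rd{\mathrm{d}}
\def\ri{\mathrm{i}}
\def\Im{\operatorname{Im}}
\def\Log{\operatorname{Log}}
\def\Arg{\operatorname{Arg}}
\def\supp{\operatorname{supp}}

\title{Sharp Times for the Existence of Free Convolution Roots\\
of Solutions to Complex Burgers-Type Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Endo, Katori and Sakuma observed that the hydrodynamic limit of the chiral Dyson model factors through the symmetric Bernoulli measure if the corresponding Bru--Wishart limit has a square root for free multiplicative convolution. We determine the optimal time after which such roots exist for all initial measures in a given interval. For parameter $\lambda\ge1$ and real order $n\ge2$, the Bru--Wishart limit at time $t$ has an $n$-th root for every initial measure on $[0,L]$ if and only if $t\ge T_{\lambda,n}L$. The constant is the reciprocal of a max--min of an explicit rational function of two variables, and $T_{1,2}=1.657\ldots$. Before this time we construct counterexamples with two atoms. For Dyson's model, free additive roots of order $n>1$ and initial measures on $[-a,a]$, the optimal time is $(\sqrt n+\sqrt{n-1})^2a^2$. The same argument shows that every probability measure on $[-a,a]$ is a free additive factor of the semicircle law of variance $t$ if and only if $t\ge(1+\sqrt2)^2a^2$.
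\end{abstract}

\section{Introduction and results}

\subsection{Complex Burgers-type equations and roots of measures}

For $S\subset\R$, write $\cP^0(S)$ for the compactly supported probability measures on $S$. Let $\R_+=[0,\infty)$, and let $\C^\pm$ be the open upper and lower half-planes. The Cauchy transform of $\mu$ is $G_\mu(z)=\int(z-u)^{-1}\mu(\rd u)$. The $R$-transform and, for $\mu\in\cP^0(\R_+)\setminus\{\delta_0\}$, the $S$-transform are the analytic germs at $0$ determined by
\begin{equation}\label{eq:RS}
R_\mu(G_\mu(z))=y,\qquad S_\mu(y)=\frac{1+y}{yz},\qquad\text{where } y=zG_\mu(z)-1\text{ and $|z|$ is large}.
\end{equation}
The free convolution $\boxplus$ adds $R$-transforms, and $\boxtimes$ multiplies $S$-transforms \cite{BV93}. For real $n>1$ we call $\nu\in\cP^0(\R)$ a \emph{$\boxplus$-root of order $n$} of $\mu$ if $R_\nu=R_\mu/n$. We call $\nu\in\cP^0(\R_+)$ a \emph{$\boxtimes$-root of order $n$} of $\mu$ if $S_\nu=S_\mu^{1/n}$, with the branch that is positive at $0$. Convolution powers with exponent at least $1$ always exist \cite{NS96,BB05}, but roots need not.

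We follow the notation of Endo, Katori and Sakuma \cite{EKS22}. The hydrodynamic limit $(\rw_t)_{t\ge0}$ of Dyson's Brownian motion model is governed by the complex Burgers equation $\partial_tG+G\partial_zG=0$, whose solution is
\begin{equation}\label{eq:dyson}
R_{\rw_t}(z)=R_{\rw_0}(z)+tz^2,\qquad\text{that is,}\qquad \rw_t=\rw_0\boxplus\rw^0_t .
\end{equation}
Here $\rw_t^0$ is the centered semicircle law of variance $t$. The limit $(\rmm_{\lambda,t})_{t\ge0}$ of the Bru--Wishart process is governed by
\[
\partial_tG+\{2zG-(1-\lambda)\}\partial_zG+G^2=0 .
\]
For $\lambda\ge1$ and $\rmm_{\lambda,0}\in\cP^0(\R_+)$, the measure $\rmm_{\lambda,t}$ belongs to $\cP^0(\R_+)$. It is the limit law of information-plus-noise matrices \cite{DS07}. The functional equation of \cite[Proposition~3.1(ii)]{EKS22} can be written as follows: for large $|\zeta|$ and $g=G_{\rmm_{\lambda,0}}(\zeta)$,
\begin{equation}\label{eq:flow}
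G_{\rmm_{\lambda,t}}(z)=\frac{g}{1+tg}\qquad\text{at}\quad z=(1+tg)\{\zeta(1+tg)+(\lambda-1)t\}.
\end{equation}
The limit $\rw_{\lambda,t}$ of the chiral model is the symmetric measure whose push-forward under $u\mapsto u^2$ is $\rmm_{\lambda,t}$.

Put $\rd_a=\frac12(\delta_{-a}+\delta_a)$ and $\rd=\rd_1$. Theorem~1.5(i) of \cite{EKS22} is the identity $S_{\rw_{\lambda,t}}=S_{\rd}\sqrt{S_{\rmm_{\lambda,t}}}$. Remark~1.6 there notes that it improves to a factorization of measures,
\begin{equation}\label{eq:factor}
\rw_{\lambda,t}=\rd\boxtimes\nu_{\lambda,t},
\end{equation}
provided that $\sqrt{S_{\rmm_{\lambda,t}}}$ is the $S$-transform of a probability measure. When this happens is left undecided. We find the exact time from which \eqref{eq:factor} holds for all initial measures in a given interval, and we construct initial measures for which it fails earlier. We treat roots of higher order at the same time, and begin with the additive problem, which shows the method in its simplest form.

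\subsection{Results for the $R$-transforms}

\begin{Theorem}\label{thm:R}
Let $a>0$ and $t>0$.
\begin{enumerate}
\item[(i)] Let $n>1$ be real. If
\begin{equation}\label{eq:addtime}
t\ge\big(\sqrt n+\sqrt{n-1}\big)^2a^2,
\end{equation}
then $\rw_t$ has a $\boxplus$-root of order $n$ for every $\rw_0\in\cP^0([-a,a])$. If \eqref{eq:addtime} fails, there is no such root for $\rw_0=\rd_a$.
\item[(ii)] If $t\ge(1+\sqrt2)^2a^2$, then for every $\mu\in\cP^0([-a,a])$ there is $\nu\in\cP^0(\R)$ with $\mu\boxplus\nu=\rw^0_t$. For smaller $t$ there is no such $\nu$ when $\mu=\rd_a$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Bercovici and Voiculescu \cite{BV95} proved that sufficiently small analytic perturbations of the $R$-transform of the semicircle law are again $R$-transforms, and deduced that Cram\'er's theorem fails for $\boxplus$. This gives the existence statements above when $t/a^2$ is sufficiently large. Exact conditions for quartic $R$-transforms are in \cite{CG11}, and explicit decompositions of the semicircle law are in \cite[Section~4.2]{HMSU}. The new content of Theorem~\ref{thm:R} is the optimal constants and the extremal measure.
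\end{Remark}

\subsection{Results for the $S$-transforms}

Fix real numbers $\lambda\ge1$ and $n\ge2$. For $y>0$ put
\[
q=q(y):=\frac{y(y+1)}{y+\lambda},\qquad \theta=\theta(y):=y+1-n .
\]
The function $q$ is increasing, and it takes the value $k>0$ at
\[
y_k:=\tfrac12\Big\{k-1+\sqrt{(k-1)^2+4k\lambda}\Big\}.
\]
For $y_{n-1}<y<y_n$ we have $\theta\ge q-n+1>0$. Define
\begin{gather}
\Lambda(y,g):=\frac{y+n}{g}-\frac{2(y+\lambda)}{1+g}+\frac{\lambda(\lambda-1)}{y+\lambda}+\frac{(n-q)(q-n+1)}{q-\theta g},\label{eq:Lambda}\\
\frac1{T_{\lambda,n}}:=\max_{y_{n-1}<y<y_n}\ \min_{0<g<q/\theta}\Lambda(y,g).\label{eq:T}
\end{gather}
Lemma~\ref{lem:saddle} shows that the extrema are attained and that the value is positive.

\begin{Theorem}\label{thm:S}
Let $\lambda\ge1$, $n\ge2$ and $L>0$.
\begin{enumerate}
\item[(i)] If $t\ge T_{\lambda,n}L$, then $\rmm_{\lambda,t}$ has a $\boxtimes$-root of order $n$ for every $\rmm_{\lambda,0}\in\cP^0([0,L])$.
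\item[(ii)] If $0<t<T_{\lambda,n}L$, there are $p\in(0,1)$ and $L'\in(0,L]$ such that, for $\rmm_{\lambda,0}=(1-p)\delta_0+p\delta_{L'}$, the measure $\rmm_{\lambda,t}$ has no $\boxtimes$-root of order $n$.
\item[(iii)] We have $y_{n-1}<\lambda T_{\lambda,n}<y_n$. Moreover,
\[
n-1<T_{1,n}<n-\tfrac14,\qquad 1.657<T_{1,2}<1.658 .
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
The closest earlier work known to us concerns the solution started from $\delta_0$, which is a Marcenko--Pastur law. P\'erez-Abreu and Sakuma \cite[Section~3]{PAS12} introduced $\boxtimes$-2 divisibility. They showed that this law is $\boxtimes$-infinitely divisible exactly when $\lambda\ge1$, and that it has no square root for small $\lambda$. Theorem~\ref{thm:S} deals with arbitrary compactly supported initial measures. By (ii) and (iii), there is no finite time at which the solutions started in $[0,L]$ are all $\boxtimes$-infinitely divisible.
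\end{Remark}

\begin{Remark}
No finite threshold for square roots exists when $0<\lambda<1$. This is already seen from the Marcenko--Pastur law, whose $S$-transform is $1/\{t(y+\lambda)\}$ (cf.\ \cite{PAS12,AH16}); we recall the reason. If $\nu$ were a square root, then $y=zG_\nu(z)-1$ would satisfy $z^2y^2=t(1+y)^2(y+\lambda)$ for all $z<0$. As $z\uparrow0$, this forces $y\downarrow-\lambda$ and $y+\lambda=O(z^2)$. But then $y+\lambda=\int_{(0,\infty)}|z|(|z|+u)^{-1}\nu(\rd u)$, which is at least a positive multiple of $|z|$.
\end{Remark}

\subsection{Applications}

The first application is to the factorization \eqref{eq:factor}.

\begin{Proposition}\label{prop:chiral}
Let $\lambda\ge1$, $a>0$ and $t>0$. The factorization \eqref{eq:factor}, with some $\nu_{\lambda,t}\in\cP^0(\R_+)$, holds for every symmetric $\rw_{\lambda,0}\in\cP^0([-a,a])$ if and only if $t\ge T_{\lambda,2}a^2$. For smaller $t$ it fails for an initial measure $(1-p)\delta_0+p\,\rd_{a'}$ with $0<p<1$ and $0<a'\le a$. For $\rw_{\lambda,0}=\rd_a$ it holds at every time.
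\end{Proposition}

Next let $(\rw^a_t)_{t\ge0}$ be the solution of the Burgers equation started from $\rd_a$. The gap in its support closes at the critical time $t=a^2$; see \cite{EK20}. It is asked in \cite[Section~1.4]{EKS22} how this transition can be extracted from the transforms, which are analytic in $t$. One answer is that $R_{\rw^a_t}$ can be divided by a number larger than $1$, and remain an $R$-transform, exactly after the transition.

\begin{Proposition}\label{prop:order}
For $a,t>0$, the measure $\rw^a_t$ has a $\boxplus$-root of order $n>1$ if and only if
\[
t>a^2\qquad\text{and}\qquad n\le1+\frac{(t-a^2)^2}{4a^2t}.
\]
\end{Proposition}

Section~\ref{sec:pre} introduces two real coordinates that reduce our questions about arbitrary measures to questions with two parameters. In Section~\ref{sec:lines} we study the Bru--Wishart flow in these coordinates and locate a saddle point of $\Lambda$. The theorems and propositions are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:remarks} lists some questions.

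\section{Preliminaries}\label{sec:pre}

\subsection{Two real coordinates}

Let $\mu\in\cP^0([u_1,u_2])$ be different from a point mass. For $\zeta\in\C\setminus\supp\mu$ put
\[
g=G_\mu(\zeta),\qquad I=\int\frac{\mu(\rd u)}{|\zeta-u|^2},\qquad
x=x(\zeta):=\frac1I\int\frac{u\,\mu(\rd u)}{|\zeta-u|^2},\qquad \alpha=\alpha(\zeta):=\frac{|g|^2}{I}.
\]
The functions $x$ and $\alpha$ are smooth and invariant under complex conjugation. As $\zeta\to\infty$, they tend to the mean of $\mu$ and to $1$, respectively.

\begin{Lemma}\label{lem:coord}
We have $u_1<x<u_2$, $0\le\alpha<1$, and
\begin{equation}\label{eq:coord}
\zeta g=xg+\alpha,\qquad \alpha(1-\alpha)\le(x-u_1)(u_2-x)|g|^2 .
\end{equation}
The inequality is an equality if $\mu$ is carried by $\{u_1,u_2\}$. For $\zeta\in\C^+$ we have $\Im\zeta=\alpha\Im(1/g)$. For real $\zeta$ we have $g'=-I$ and $(\zeta g)'=xg'$.
\end{Lemma}

\begin{proof}
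The probability measure $I^{-1}|\zeta-u|^{-2}\mu(\rd u)$ has mean $x$. Let $V>0$ be its variance. Then $g=I(\bar\zeta-x)$ and $1=I(|\zeta-x|^2+V)$. Hence $\alpha=I|\zeta-x|^2=(\zeta-x)g$ and $1-\alpha=IV$, so that $\alpha(1-\alpha)=V|g|^2$. Integrating $(u-u_1)(u_2-u)\ge0$ gives the Bhatia--Davis inequality $V\le(x-u_1)(u_2-x)$ \cite{BD00}, with the stated case of equality. The remaining identities follow from $\zeta=x+\alpha/g$ and by differentiation under the integral.
\end{proof}

\subsection{Inversion and approximation}

We construct measures by inverting an analytic map on a subdomain of $\C^+$, as in \cite{Bia97,BB05}. The form we need is the following.

\begin{Lemma}\label{lem:inv}
Let $\Omega\subset\C^+$ be a domain containing all points of $\C^+$ of large modulus. Let $Z\colon\Omega\to\C^+$ be analytic, and meromorphic at $\infty$ with a simple pole. Assume that at each finite boundary point of $\Omega$, either $Z$ has a real limit or $\Arg Z$ tends to $0$. Then $Z$ is a conformal bijection onto $\C^+$.
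\end{Lemma}

\begin{proof}
The map is proper, so it is onto and has a finite degree. As $\eta\to+\infty$, the preimages of $\ri\eta$ cannot accumulate at a finite point of $\overline\Omega$. They therefore lie in a neighborhood of $\infty$ on which $Z$ is univalent, and the degree is $1$.
\end{proof}

An analytic map $F\colon\C^+\to\C^+$ with $F(\ri\eta)/(\ri\eta)\to1$ equals $1/G_\nu$ for a probability measure $\nu$ \cite[Proposition~5.2]{BV93}. If $F$ is meromorphic at $\infty$ with real coefficients, then $\nu$ has compact support. We also use the maximum principle for bounded harmonic functions, in which finitely many boundary points may be ignored.

It suffices to prove our existence statements for finitely supported $\mu$ that are not point masses. Indeed, approximate $\mu$ weakly by such measures $\mu_k$ on the same interval. In each problem below, the required measure $\nu$ is characterized by an identity $G_\nu(Z(\zeta))=\Gamma(\zeta)$ near $\infty$, where $Z$ has a simple pole at $\infty$ and $Z,\Gamma$ are explicit in $\zeta$ and $G_\mu(\zeta)$. Since $G_{\mu_k}\to G_\mu$ uniformly near $\infty$, the functions $G_{\nu_k}$ are analytic and converge on a common neighborhood of $\infty$. Thus the $\nu_k$ have uniformly bounded supports, and they converge to the required $\nu$.

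\section{The Bru--Wishart flow in the two coordinates}\label{sec:lines}

In this section $\lambda\ge1$ and $n\ge2$. We put
\[
c:=\lambda-1\ge0,\qquad s:=1/n\le\tfrac12,\qquad K=K(y):=q/\theta .
\]
Dilating the initial measure by $1/t$ in \eqref{eq:flow}, we may take $t=1$. Dilations preserve the existence of roots.

\subsection{An equation for the root}\label{sec:equation}

For $x>0$ and $0\le\alpha\le1$ consider the quadratic polynomial
\[
P(g)=P_{x,\alpha}(g):=(1+g)(xg+\alpha)+cg-1 .
\]
We have $P(0)\le0$, $P(0)+1\ge0$ and $P(-1)+1=-c\le0$, and $P$ is increasing on $\R_+$. Hence the zeros $a_\pm$ of $P$ and $b_\pm$ of $P+1$ are real, and
\[
a_-<b_-\le-1\le b_+\le0\le a_+ .
\]
With principal logarithms, define on $\C^-\cup(a_+,\infty)$
\begin{gather*}
A(g):=\sum_\pm\{\Log(g-b_\pm)-\Log(g-a_\pm)\},\\
B(g):=\log x+\sum_\pm\Log(g-a_\pm)+\Log(g+1)-\Log g,\qquad H_{x,\alpha}:=A+sB .
\end{gather*}
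Thus $e^A=1+1/P$ and $e^B=P\,(1+g)/g$. For $g\in\C^-$ and real $b$ we have $\Arg(g-b)=-\int_{-\infty}^b|\Im g|\,|g-u|^{-2}\rd u$. Therefore $\Im A$ and $\Im B$ are the integrals against this kernel of
\[
1_{(b_+,a_+)}-1_{(a_-,b_-)}\qquad\text{and}\qquad-1_{(0,a_+)}-1_{(-\infty,a_-)}-1_{(-\infty,-1)},
\]
respectively. In particular, on $\C^-$,
\begin{equation}\label{eq:branches}
-\pi<\Im A<\pi,\qquad-2\pi<\Im B<0,
\end{equation}
and
\begin{equation}\label{eq:poisson}
\Im H_{x,\alpha}(g)=\int_\R\frac{|\Im g|}{|g-u|^2}\,\xi(u)\,\rd u,
\end{equation}
where $\xi$ takes the following values:
\[
\begin{array}{c|ccccccc}
u&(-\infty,a_-)&(a_-,b_-)&(b_-,-1)&(-1,b_+)&(b_+,0)&(0,a_+)&(a_+,\infty)\\ \hline
\xi(u)&-2s&-1-s&-s&0&1&1-s&0
\end{array}
\]
We also record that
\begin{equation}\label{eq:Hprime}
H_{x,\alpha}'(g)=s\bigg\{\frac{(P+1-n)P'}{P(P+1)}-\frac1{g(1+g)}\bigg\}.
\end{equation}

Now let $\mu=\rmm_{\lambda,0}\in\cP^0([0,L])$ be different from a point mass. Put $g=G_\mu(\zeta)$ and
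\begin{equation}\label{eq:Y}
Y(\zeta):=g\{\zeta(1+g)+c\}-1=P_{x(\zeta),\alpha(\zeta)}(g),
\end{equation}
where the second equality is \eqref{eq:coord}. For $\zeta\in\C^+$ evaluate $A$ and $B$ at $(x(\zeta),\alpha(\zeta),g)$. By \eqref{eq:branches}, they are fixed branches of the logarithms of $1+1/Y$ and $Y(1+g)/g$, so they are analytic in $\zeta$. Set
\begin{equation}\label{eq:Z}
\varphi:=e^{sB},\qquad Z:=e^{A+sB}=(1+1/Y)\varphi,\qquad h:=\Im(A+sB).
\end{equation}
The function $h$ is bounded and harmonic on $\C^+$, and $h<\pi$.

For real $\zeta>L$ we have $g>0$ and $Y>0$, so $A$ and $B$ are real there. If $\tau_1$ is the mean of $\mu$, it follows that $\varphi$ is analytic at $\infty$ with value $(\tau_1+\lambda)^s$, and that $Z=(\tau_1+\lambda)^{s-1}\zeta+O(1)$ with real coefficients. Hence $\{h>0\}$ has a connected component $\Omega$ containing all points of $\C^+$ of large modulus, and $Z(\Omega)\subset\C^+$.

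By \eqref{eq:RS} and \eqref{eq:flow}, $S_{\rmm_{\lambda,1}}(Y)=g/\{Y(1+g)\}=e^{-B}$ for large $|\zeta|$. Therefore $\nu\in\cP^0(\R_+)$ is a $\boxtimes$-root of order $n$ of $\rmm_{\lambda,1}$ if and only if, for large $|\zeta|$,
\begin{equation}\label{eq:root}
ZG_\nu(Z)-1=Y,\qquad\text{or equivalently}\qquad 1/G_\nu(Z)=Z-\varphi .
\end{equation}

Suppose in addition that $\mu$ is finitely supported. Let $E$ be the finite set consisting of the atoms and the real zeros of $g$, $1+g$, $Y$ and $1+Y$. Then $h$ extends continuously to $\R\setminus E$, with the locally constant value $\pi\xi(g)$. By the table, this value is positive in exactly two cases.

\emph{Case 1: $-1<g<0$ and $1+Y>0$.} Then $\zeta(1+g)+c<0$, which forces $\zeta<0$. On the negative half-line $1+g$ decreases, and on the part where $1+g>0$ the function $\zeta(1+g)+c$ increases from $-\infty$ to $c\ge0$. So this case describes an interval $I_0=(-\infty,\zeta_-)$, where $\zeta_-\le0$ is not an atom and $Y(\zeta_-)=-1$. On $I_0$ we have $h=\pi$. The function $Z$ has real limits at all points of $I_0$, and the limit $0$ at $\zeta_-$.

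\emph{Case 2: $g>0$ and $Y<0$.} These points lie in the set
\[
J:=\{\zeta\in\R\setminus\supp\mu\colon g\ge0,\ Y\le0\}.
\]
This set is closed in $\R$, because next to an atom either $g\to-\infty$ or $Y\to+\infty$. Consequently
\begin{equation}\label{eq:limsup}
\limsup_{\zeta\to\zeta'}h(\zeta)\le0\qquad\text{for all }\zeta'\in\R\setminus(\overline{I_0}\cup J).
\end{equation}

\subsection{A saddle point}

Let $\mathcal D:=\{(y,g)\colon y_{n-1}<y<y_n,\ 0<g<K(y)\}$. Direct calculation gives
\begin{equation}\label{eq:ids}
\lambda K-y=\frac{y(n-q)}{\theta}>0,\qquad y+1-cK=\frac{(y+1)(q-n+1)}{\theta}>0 .
\end{equation}
Define
\begin{equation}\label{eq:hat}
v:=\frac{y+1-cg}{1+g},\qquad \hat x:=\frac{(y+\lambda)(K-g)}{g(1+g)^2},\qquad
\hat\alpha:=v-\hat xg=\frac{y+1}{(1+g)^2}\bigg\{2g-\frac{cg^2}{y+1}-\frac{n-1}{\theta}\bigg\}.
\end{equation}
The equation $P_{x,\alpha}(g)=y$ says that $xg+\alpha=v$. When it holds, $g(1+g)P'(g)=xg(1+g)^2+(y+\lambda)g$. Thus, for $(y,g)\in\mathcal D$, $x>0$ and $0\le\alpha\le1$, \eqref{eq:Hprime} gives
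\begin{equation}\label{eq:crit}
P_{x,\alpha}(g)=y\ \text{ and }\ H'_{x,\alpha}(g)=0\quad\Longleftrightarrow\quad(x,\alpha)=(\hat x,\hat\alpha)(y,g).
\end{equation}
The function $\Lambda$ enters through the identity
\begin{equation}\label{eq:key}
\hat x+\frac{\hat\alpha(1-\hat\alpha)}{\hat xg^2}=\frac{2v-1}{g}+\frac{v(1-v)}{\hat xg^2}=\Lambda(y,g).
\end{equation}
To check the last equality, write the middle expression as
\[
\frac{2y+1-(2\lambda-1)g}{g(1+g)}+\frac{(y+1-cg)(\lambda g-y)}{(y+\lambda)g(K-g)}
\]
and expand it in partial fractions in $g$, using \eqref{eq:ids} at the pole $g=K$. Comparing \eqref{eq:key} with \eqref{eq:coord}, we see that $\Lambda$ is the value of $L$ for which the inequality in \eqref{eq:coord}, on $[0,L]$, is an equality at $(\hat x,\hat\alpha,g)$.

\begin{Lemma}\label{lem:saddle}
On $\mathcal D$ we have $\hat x>0$ and $\hat\alpha<1$. The max--min in \eqref{eq:T} has a value $\ell$ with $\lambda/y_n<\ell<\lambda/y_{n-1}$. It is attained at a stationary point $(y_*,g_*)\in\mathcal D$ of $\Lambda$ at which $\hat\alpha>0$ and $v\ne1$.
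\end{Lemma}

\begin{proof}
Clearly $\hat x>0$. We have $\partial_g\hat\alpha=2(y+\lambda)(K-g)/(1+g)^3>0$ and $\hat\alpha(y,0)<0$. Also $\hat\alpha(y,K)=v(y,K)\in(0,1)$ by \eqref{eq:ids}. Hence $\hat\alpha<1$, and $\hat\alpha(y,\cdot)$ has a unique zero $g_0(y)\in(0,K)$. The last brace in \eqref{eq:hat} has positive partial derivatives in both $g$ and $y$, so $g_0'<0$. It follows that
\[
x_0(y):=\Lambda(y,g_0(y))=\frac{y+1-cg_0}{g_0(1+g_0)}\qquad\text{satisfies}\qquad x_0'>0 .
\]

Next,
\[
(1+g)^2\partial_g\Lambda=-(y+n)\Big(1+\frac1g\Big)^2+2(y+\lambda)+\theta(n-q)(q-n+1)\Big(\frac{1+g}{q-\theta g}\Big)^2
\]
increases from $-\infty$ to $+\infty$ on $(0,K)$, with positive derivative. So $\Lambda(y,\cdot)$ has a unique stationary point $g_1(y)$. This point is the minimizer and depends smoothly on $y$. Put $f(y):=\Lambda(y,g_1(y))$.

The line $g=y/\lambda$ lies in $\mathcal D$ and is the locus $v=1$. On it $\Lambda=\lambda/y$, so $f(y)\le\lambda/y$, and
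\begin{equation}\label{eq:diag}
\frac{y^2}{\lambda^2}\,\partial_g\Lambda=-(y+n)+\frac{2y^2}{y+\lambda}+\frac{\theta(q-n+1)}{n-q}.
\end{equation}
The right side tends to $+\infty$ as $y\uparrow y_n$. It is negative at $y=y_{n-1}$, where $y+n=(y+1)(2y+\lambda)/(y+\lambda)$. Hence it vanishes at some $y_\circ\in(y_{n-1},y_n)$, and $f(y_\circ)=\lambda/y_\circ$. At $(y_\circ,y_\circ/\lambda)$, differentiating the middle expression in \eqref{eq:key} gives $\partial_gv\cdot(2g-1/\hat x)=1$. Since $\partial_gv<0$, we get $\hat xg<1/2$. So $\hat\alpha>0$ at that point.

For $y>y_\circ$ we have $f(y)\le\lambda/y<f(y_\circ)$. As $y\downarrow y_{n-1}$, $K$ tends to $K_0:=(y_{n-1}+1)/c$, with $K_0=\infty$ if $c=0$. For fixed $g<K_0$ the last term of \eqref{eq:Lambda} then tends to $0$. The sum of the other three terms at $y=y_{n-1}$ tends to $0$ as $g\uparrow K_0$. Hence $\limsup_{y\downarrow y_{n-1}}f(y)\le0$. Thus $f$ attains its maximum $\ell$ at some $y_*\in(y_{n-1},y_\circ]$, and
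\begin{equation}\label{eq:ellbounds}
\lambda/y_\circ\le\ell\le\lambda/y_* .
\end{equation}
For any maximizer $y$ of $f$, the point $(y,g_1(y))$ is stationary for $\Lambda$. Put $g_*=g_1(y_*)$. Then $v(y_*,g_*)\neq1$, because $\Lambda=\lambda/y$ has nonzero derivative along the line $v=1$.

Suppose finally that $\hat\alpha(y_*,g_*)\le0$. By continuity, $g_1(\tilde y)=g_0(\tilde y)$ for some $\tilde y\in[y_*,y_\circ)$. Then $f(\tilde y)=x_0(\tilde y)\ge x_0(y_*)\ge f(y_*)$, so $\tilde y$ is also a maximizer. Thus $\Lambda$ is stationary at $(\tilde y,g_0(\tilde y))$, which contradicts $x_0'>0$.
\end{proof}

\subsection{An inequality outside a disk}

The next lemma turns a condition at one real point into an inequality in the complex domain.

\begin{Lemma}\label{lem:disk}
Let $x>0$, $0\le\alpha\le1$ and $\rho>0$. Assume that $y:=P_{x,\alpha}(\rho)\in(y_{n-1},y_n)$ and $H'_{x,\alpha}(\rho)=0$. Then $\Im H_{x,\alpha}(g)\le0$ for all $g\in\C^-$ with $|g|\ge\rho$.
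\end{Lemma}

\begin{proof}
Since $y>0$, we have $\rho>a_+$. On $(-\infty,\rho)$ put
\[
M(\rd u):=\frac{\rd u}{(\rho-u)^2},\qquad\sigma(u):=\frac{\rho+u}{\rho-u}.
\]
The function $\sigma$ increases from $-1$ to $\infty$, with $\sigma(0)=1$ and $\rd\sigma=2\rho\,\rd M$. The assumption gives $\int\xi\,\rd M=-H'_{x,\alpha}(\rho)=0$.

We first show that
\begin{equation}\label{eq:mass}
M((0,a_+))\ge M((a_-,b_-)).
\end{equation}
By \eqref{eq:Hprime}, $P'(\rho)/y=(y+1)/\{\theta\rho(1+\rho)\}$. The difference of the two sides of \eqref{eq:mass} is therefore
\[
\frac1{\rho-a_+}+\frac1{\rho-a_-}-\frac1\rho-\frac1{\rho-b_-}=\frac{n/\theta-\rho}{\rho(1+\rho)}-\frac1{\rho-b_-}.
\]
Since $P(g)+1=(1+g)(xg+\alpha+c)-c$, we have $b_-\le-(\alpha+c)/x$. Using $x=\hat x(y,\rho)$, which follows from \eqref{eq:Hprime} as in \eqref{eq:crit}, we get
\[
\frac1{\rho-b_-}\le\frac{x}{x\rho+\alpha+c}=\frac{x(1+\rho)}{y+\lambda}=\frac{q/\theta-\rho}{\rho(1+\rho)}.
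\]
As $q<n$, this proves \eqref{eq:mass}.

Next we claim that
\begin{equation}\label{eq:partial}
\int_{\{|\sigma|<r\}}\xi\,\rd M\le0\qquad\text{for every }r>0 .
\end{equation}
If $r\le\sigma(b_+)$, then $\xi\le0$ on the domain of integration. In the remaining cases we show that the integral over the complement is nonnegative. For $r\ge1$ the complement lies in $\{u\ge0\}$, where $\xi\ge0$. Let $\sigma(b_+)<r<1$. Then $\xi=1$ on $\{r<\sigma<1\}$. On $\{-1<\sigma<-r\}$ we have $\xi\ge-1-s1_{(a_-,b_-)}$, because $2s\le1$. These two sets have equal $M$-measure. So the integral over the complement is at least
\[
(1-s)M((0,a_+))-sM((a_-,b_-)),
\]
which is nonnegative by \eqref{eq:mass} and $s\le1/2$.

For $g=\rho e^{-\ri\phi}$ with $0<\phi<\pi$, formula \eqref{eq:poisson} becomes
\[
\Im H_{x,\alpha}(g)=\rho\sin\phi\int\frac{\xi\,\rd M}{\cos^2(\phi/2)+\sigma^2\sin^2(\phi/2)}.
\]
The kernel is a positive decreasing function of $|\sigma|$, hence a mixture of the indicators in \eqref{eq:partial}. So $\Im H_{x,\alpha}\le0$ on the semicircle.

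Finally, $b_+\ge-\rho$. Otherwise $\xi=1$ near $u=-\rho$, where $\sigma=0$, contrary to \eqref{eq:partial}. Thus $\xi(u)\le0$ for $|u|>\rho$, and the maximum principle on $\{g\in\C^-\colon|g|>\rho\}$ completes the proof.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:R}}

Let $r>0$, $r\ne1$ and $\tau>0$. We prove that
\begin{equation}\label{eq:general}
(1-r^2)R_\mu(z)+\tau z^2
\end{equation}
is the $R$-transform of some $\nu\in\cP^0(\R)$ for every $\mu\in\cP^0([-a,a])$ if $\tau\ge(1+r)^2a^2$, and that it is not for $\mu=\rd_a$ if $\tau<(1+r)^2a^2$. By \eqref{eq:dyson}, assertion (i) is the case $r^2=1-1/n$, $\tau=t/n$. Assertion (ii) is the case $r^2=2$, $\tau=t$.

In this subsection put
\[
Z(\zeta):=(1-r^2)\zeta+r^2/g+\tau g,\qquad g=G_\mu(\zeta).
\]
By \eqref{eq:RS}, $\nu$ has the $R$-transform \eqref{eq:general} if and only if $G_\nu(Z(\zeta))=g$ for large $|\zeta|$. Since $Z=\zeta+O(1)$ with real coefficients, the set $\{\zeta\in\C^+\colon\Im Z>0\}$ has a component $\Omega$ containing all points of $\C^+$ of large modulus.

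\emph{Existence.} Let $\tau\ge(1+r)^2a^2$, and let $\mu$ be finitely supported and not a point mass. By Lemma~\ref{lem:coord},
\begin{equation}\label{eq:ImZ}
\Im Z=\big\{(1-r^2)\alpha+r^2-\tau|g|^2\big\}\Im(1/g),\qquad a^2|g|^2\ge\alpha(1-\alpha).
\end{equation}
If $\alpha(\zeta)=r/(1+r)$, then $(1-r^2)\alpha+r^2=r$ and $\tau|g|^2\ge r$, so $\Im Z\le0$. Since $\Omega$ is connected and $\alpha\to1$ at infinity, $\alpha>r/(1+r)$ throughout $\Omega$. Using $|g|^2=\alpha I$ and \eqref{eq:ImZ}, we obtain on $\Omega$
\[
\frac{r}{(1+r)(|\zeta|+a)^2}\le|g|^2\le\frac{\max(1,r^2)}{\tau}.
\]
So the real rational function $Z$ has no finite pole in $\overline\Omega$, and it is real at the finite boundary points. By Lemma~\ref{lem:inv}, $Z\colon\Omega\to\C^+$ is a bijection. The function $(1/g)\circ Z^{-1}$ maps $\C^+$ into itself and is $z+O(1)$ at infinity. It is $1/G_\nu$ for the required $\nu$.

\emph{Nonexistence.} For $\mu=\rd_a$ we have $g=\zeta/(\zeta^2-a^2)$, and for $\eta>0$
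\[
Z(\ri\eta)=\frac{\ri\eta}{\eta^2+a^2}\bigg\{\eta^2+(1+r^2)a^2+\frac{r^2a^4}{\eta^2}-\tau\bigg\}.
\]
If $\tau<(1+r)^2a^2$, the brace is positive for all $\eta$, so the positive imaginary axis lies in $\Omega$. The function $Z(\ri\eta)/\ri$ tends to $+\infty$ as $\eta\to0$ and as $\eta\to\infty$. Hence $Z$ is not injective on $\Omega$.

If $\nu$ existed, then $G_\nu(Z)=g$ would hold on $\Omega$ by analytic continuation. The value of $Z$ would determine $g$, and then $\zeta$, since $r\neq1$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:S}(i)}

We use the notation of Section~\ref{sec:lines}. Take $t=1$ and $L\le\ell=1/T_{\lambda,n}$. Let $\mu\in\cP^0([0,L])$ be finitely supported and not a point mass. The main task is to keep $\overline\Omega$ away from $J$. We do this by separating their images in the $(x,\alpha)$-plane.

\emph{Step 1: a separating curve.} For $x>0$ and $0\le\alpha\le1$, let $\rho=\rho(x,\alpha)$ be the positive solution of $P_{x,\alpha}(\rho)=y_*$. Define the continuous function
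\[
D(x,\alpha):=x-\hat x(y_*,\rho),
\]
using formula \eqref{eq:hat} for all $\rho>0$. For $0<x<L$ put
\[
\gamma_L(x,\alpha):=\sqrt{\frac{\alpha(1-\alpha)}{x(L-x)}} .
\]
Lemma~\ref{lem:coord} says that $|g|\ge\gamma_L(x(\zeta),\alpha(\zeta))$.

If $D(x,\alpha)=0$, then $\rho<K(y_*)$ and $(x,\alpha)=(\hat x,\hat\alpha)(y_*,\rho)$. Moreover $\Lambda(y_*,\rho)\ge\ell\ge L$. By \eqref{eq:crit}, \eqref{eq:key} and Lemma~\ref{lem:saddle},
\begin{equation}\label{eq:barrier}
D(x,\alpha)=0\quad\Longrightarrow\quad\alpha<1,\quad H'_{x,\alpha}(\rho)=0,\quad\text{and}\quad\gamma_L(x,\alpha)\ge\rho\ \text{ if }x<L .
\end{equation}

\emph{Step 2: $D<0$ on $\Omega$.} By \eqref{eq:barrier}, $D(x,1)$ never vanishes. As $x\downarrow0$ we have $\rho(x,1)\to y_*/\lambda<K(y_*)$. So $D(x,1)<0$ for all $x>0$, and hence $D(x(\zeta),\alpha(\zeta))<0$ for large $|\zeta|$. If this function vanishes at some $\zeta\in\C^+$, then $|g|\ge\gamma_L\ge\rho$, and Lemma~\ref{lem:disk} gives $h(\zeta)\le0$. Since $\Omega$ is connected, $D(x(\zeta),\alpha(\zeta))<0$ on $\Omega$.

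\emph{Step 3: $D>0$ on $J$.} Consider
\[
\mathcal B:=\big\{(x,\alpha)\colon0<x<L,\ 0\le\alpha<1,\ P_{x,\alpha}(\gamma_L(x,\alpha))\le0\big\}.
\]
For $\zeta\in J$ we have $0\le\gamma_L\le g$ and $P(g)\le0$, so $(x(\zeta),\alpha(\zeta))\in\mathcal B$. The expression
\[
\frac{P_{x,\alpha}(\gamma_L)}{1-\alpha}=\frac{\alpha}{L-x}+(x+\alpha+c)\sqrt{\frac{\alpha}{(1-\alpha)x(L-x)}}-1
\]
is increasing in $\alpha$ and equals $-1$ at $\alpha=0$. Hence $\mathcal B$ is connected and contains $(0,L)\times\{0\}$. On $\mathcal B$ we have $\gamma_L<\rho$, because $y_*>0$. So $D$ does not vanish on $\mathcal B$, by \eqref{eq:barrier}.

As $x\downarrow0$, $\rho(x,0)$ tends to $(y_*+1)/c$, or to $\infty$ if $c=0$. This limit exceeds $K(y_*)$ by \eqref{eq:ids}. Thus $D(x,0)>0$ for small $x$, and $D>0$ on all of $\mathcal B$. By Step 2 and the continuity of $x(\zeta)$ and $\alpha(\zeta)$, we conclude that $\overline\Omega\cap J=\varnothing$.

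\emph{Step 4: construction of the root.} At a boundary point of $\Omega$ in $\overline{I_0}$, the function $Z$ has a real limit. At every other finite boundary point, $\Arg Z=h$ tends to $0$. This is clear in $\C^+$, and on $\R$ it follows from Step 3 and \eqref{eq:limsup}. By Lemma~\ref{lem:inv}, $Z\colon\Omega\to\C^+$ is a bijection.

By \eqref{eq:branches} and $s\le1/2$, the function $\varphi$ takes values in $\C^-$. So $z-\varphi(Z^{-1}(z))$ equals $1/G_\nu(z)$ for some $\nu\in\cP^0(\R)$, and \eqref{eq:root} holds on $\Omega$. On $\Omega$ we have $\pi>\Im A>-s\Im B>0$. Thus $1+1/Y\in\C^+$, that is, $Y\in\C^-$. This means that $\int u(z-u)^{-1}\nu(\rd u)$ has negative imaginary part on $\C^+$. By Stieltjes inversion $u\,\nu(\rd u)$ is a positive measure. Hence $\nu\in\cP^0(\R_+)$, and $\nu$ is the required root. \qed

\subsection{Proof of Theorem \ref{thm:S}(ii)}

Again take $t=1$. It suffices to construct, for every sufficiently small $\varepsilon>0$, a measure with the two atoms $0$ and $\ell+\varepsilon$ for which there is no root.

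\emph{Step 1: an obstruction.} Let $\mu=(1-p)\delta_0+p\delta_{L'}$ with $0<p<1$ and $L'>0$. We claim that there is no root if $Z'(\zeta_c)=0$ at some $\zeta_c\in\C^+$ with $h(\zeta_c)>0$.

The real set $\{g>0\}$ consists of $(L',\infty)$, where $Y>0$, and an interval with left endpoint $0$. On the latter, $Y/g=(\zeta-1/g)+\zeta g+c$ is decreasing, since its derivative is $1-1/\alpha-xI$ by Lemma~\ref{lem:coord}. So Case 2 of Section~\ref{sec:equation} describes a single interval $I_1$, on which $h=(1-s)\pi$.

By the maximum principle, each component of $\{h>h(\zeta_c)\}$ has a boundary point in $I_0$ or $I_1$ at which $h>h(\zeta_c)$. The component then contains a half-disk about each point of that interval. So there are at most two components, and the one adjacent to $I_0$ lies in $\Omega$.

At the critical point $\zeta_c$, at least two sectors with $h>h(\zeta_c)$ alternate with sectors where $h<h(\zeta_c)$. They belong to different components. Otherwise a Jordan curve in $\{h\ge h(\zeta_c)\}$ would enclose points where $h<h(\zeta_c)$, contrary to the minimum principle. One of these components is adjacent to $I_0$, and therefore $\zeta_c\in\Omega$.

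If a root $\nu$ existed, \eqref{eq:root} would hold on $\Omega$ by analytic continuation. The value of $Z$ would then determine $Y$, then $A=\Log(1+1/Y)$, then $B=n(\Log Z-A)$, then $1+1/g=e^B/Y$, and finally $\zeta$ by \eqref{eq:Y}. So $Z$ would be injective on $\Omega$, contradicting $Z'(\zeta_c)=0$.

\emph{Step 2: the initial measures.} Put $(x_*,\alpha_*)=(\hat x,\hat\alpha)(y_*,g_*)$. By Lemma~\ref{lem:saddle} and \eqref{eq:key}, we have $0<\alpha_*<1$, $0<x_*<\ell$ and $g_*=\gamma_\ell(x_*,\alpha_*)$. For $\varepsilon$ near $0$ let
\begin{gather*}
L'=\ell+\varepsilon,\qquad g_\varepsilon=\gamma_{L'}(x_*,\alpha_*),\qquad\zeta_\varepsilon=x_*+\alpha_*/g_\varepsilon,\\
\mu_\varepsilon=C_\varepsilon\big\{(L'-x_*)\zeta_\varepsilon^2\,\delta_0+x_*(\zeta_\varepsilon-L')^2\,\delta_{L'}\big\},
\end{gather*}
where $C_\varepsilon$ normalizes the mass to $1$. The equality $\zeta_0=\ell$ is equivalent to $x_*g_*+\alpha_*=1$, which is excluded by $v(y_*,g_*)\ne1$. So both weights are positive, and $\zeta_\varepsilon$ is not an atom.

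At $\zeta=\zeta_\varepsilon$, the tilted measure in the proof of Lemma~\ref{lem:coord} has mean $x_*$ and variance $x_*(L'-x_*)$. Hence $1/I=\alpha_*^2/g_\varepsilon^2+\alpha_*(1-\alpha_*)/g_\varepsilon^2=\alpha_*/g_\varepsilon^2$, and
\[
(x,\alpha,g)=(x_*,\alpha_*,g_\varepsilon)\qquad\text{at }\zeta=\zeta_\varepsilon .
\]
Let $F_\varepsilon(\omega)$ be the function $A+sB$ for $\mu_\varepsilon$, evaluated at $\zeta_\varepsilon+\omega$. Since $g_*>0$ and $y_*>0$, it extends analytically to $(\varepsilon,\omega)$ near $(0,0)$ and is real for real arguments. For real $\omega$, Lemma~\ref{lem:coord} gives $Y'=P'_{x,\alpha}(g)g'$, and thus
\begin{equation}\label{eq:Fprime}
F_\varepsilon'(\omega)=-I\,H'_{x,\alpha}(g),
\end{equation}
where $I,x,\alpha,g$ are evaluated at $\zeta_\varepsilon+\omega$.

\emph{Step 3: a degenerate critical point at $\varepsilon=0$.} By \eqref{eq:Hprime},
\[
H'_{x,\alpha}=\frac{sP'}{P(P+1)}\big\{P\,(1-1/Q)-(n-1)\big\},\qquad Q:=\frac{g(1+g)P'}{P+1}=(1+g)\sum_\pm\frac{g}{g-b_\pm}.
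\]
For $g>0$ we have $P'>0$ and $Q'>0$. At $(x_*,\alpha_*,g_*)$ the brace vanishes and $1-1/Q=(n-1)/y_*>0$. Therefore
\begin{equation}\label{eq:Hsecond}
H''_{x_*,\alpha_*}(g_*)>0 .
\end{equation}
By the implicit function theorem, for $(x,\alpha)$ near $(x_*,\alpha_*)$ the function $H'_{x,\alpha}$ has a real zero $\gamma(x,\alpha)$ near $g_*$, analytic in $(x,\alpha)$. By \eqref{eq:crit} and \eqref{eq:key},
\[
x+\frac{\alpha(1-\alpha)}{x\gamma^2}=\Lambda\big(P_{x,\alpha}(\gamma),\gamma\big).
\]
Since $\Lambda$ is stationary at $(y_*,g_*)$, the right side equals $\ell$ up to terms of second order in $(x-x_*,\alpha-\alpha_*)$. The same is therefore true of $\gamma$ in relation to $\gamma_\ell$. For $\mu_0$, the case of equality in Lemma~\ref{lem:coord} gives $|g|=\gamma_\ell(x,\alpha)$. So near $\zeta_0$,
\begin{equation}\label{eq:second}
|g|-\gamma(x,\alpha)=O\big(|x-x_*|^2+|\alpha-\alpha_*|^2\big).
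\end{equation}
For real $\omega$, \eqref{eq:Fprime} and \eqref{eq:second} give $F_0'(\omega)=O(\omega^2)$. As $Z$ is not constant,
\[
F_0'(\omega)=k\omega^j+O(\omega^{j+1})\qquad\text{with }k\in\R\setminus\{0\}\text{ and }j\ge2 .
\]

If $j=2$, then $k>0$. To see this, take $\omega=\ri\eta$ with $\eta\downarrow0$. The functions $x$ and $\alpha$ are even in $\eta$, so \eqref{eq:second} is $O(\eta^4)$. Applying Lemma~\ref{lem:disk} with $\rho=\gamma(x,\alpha)$ at the point $\gamma g/|g|$, we get $\Im F_0(\ri\eta)\le C\eta^4$ for a constant $C$. On the other hand, $\Im F_0(\ri\eta)=-k\eta^3/3+O(\eta^4)$. Hence $k>0$.

\emph{Step 4: perturbation.} The number $g_\varepsilon$ has a negative derivative in $\varepsilon$. By \eqref{eq:Fprime} and \eqref{eq:Hsecond}, $F_\varepsilon'(0)=\kappa\varepsilon+O(\varepsilon^2)$ with $\kappa>0$. Consequently, as $\varepsilon\downarrow0$,
\[
\varepsilon^{-1}F_\varepsilon'(\varepsilon^{1/j}X)\longrightarrow kX^j+\kappa
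\]
locally uniformly in $X\in\C$. The limit has a zero $X_0\in\C^+$. This is automatic for $j\ge3$, and it follows from $k>0$ for $j=2$. By Hurwitz's theorem, $F_\varepsilon'$ has a zero $\omega_\varepsilon=\varepsilon^{1/j}(X_0+o(1))\in\C^+$. Integrating the limit above gives
\[
F_\varepsilon(\omega_\varepsilon)-F_\varepsilon(0)=\varepsilon^{1+1/j}\Big\{\frac{j}{j+1}\kappa X_0+o(1)\Big\}.
\]
Since $F_\varepsilon(0)$ is real, $h(\zeta_\varepsilon+\omega_\varepsilon)>0$ for all small $\varepsilon>0$. Step 1 applies to $\mu_\varepsilon$ with $\zeta_c=\zeta_\varepsilon+\omega_\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:S}(iii)}

The first bounds are part of Lemma~\ref{lem:saddle}. For $\lambda=1$ we have $q=y$ and $y_k=k$. The vanishing of \eqref{eq:diag} then reads $\theta/(1-\theta)=3-2/(y+1)$, which forces $\theta<3/4$. By \eqref{eq:ellbounds}, $T_{1,n}\le y_\circ<n-1/4$.

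For $\lambda=1$ and $n=2$ we have $0<\theta<1$ and
\[
\Lambda=\frac{3+\theta}{g}-\frac{4+2\theta}{1+g}+\frac{\theta(1-\theta)}{1+\theta-\theta g}.
\]
Take $\theta=5/8$. Then $\Lambda$ is convex in $g\in(0,13/5)$, and $\partial_g\Lambda<0$ at $g=1.73$. At $g=1.74$ we have $\Lambda>0.60332$ and $0<\partial_g\Lambda<0.0091$. Hence $\ell>0.6032$.

For the upper bound take $g=1.74$, which is admissible for every $\theta$. With $U=1+\theta-\theta g>0$ and $W=(3g-1)/\{g(1+g)\}$,
\[
\Lambda=\frac{3-g}{g(1+g)}+\frac{W+2-g-WU-(2-g)/U}{(g-1)^2}
\le\frac{3-g}{g(1+g)}+\frac{\big(\sqrt W-\sqrt{2-g}\big)^2}{(g-1)^2}<0.6034 .
\]
Thus $0.6032<\ell<0.6034$, which gives the bounds on $T_{1,2}$. \qed

\subsection{Proofs of Propositions \ref{prop:chiral} and \ref{prop:order}}

For $\nu\in\cP^0(\R_+)$, the measure $\rd\boxtimes\nu$ is symmetric, and its push-forward under $u\mapsto u^2$ is $\nu\boxtimes\nu$; see \cite{APA09} and \cite[Section~2.2]{PAS12}. So \eqref{eq:factor} is equivalent to $\rmm_{\lambda,t}=\nu_{\lambda,t}\boxtimes\nu_{\lambda,t}$. The first two assertions of Proposition~\ref{prop:chiral} are therefore Theorem~\ref{thm:S} with $n=2$ and $L=a^2$.

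For $\rmm_{\lambda,0}=\delta_b$ with $b=a^2$, the formula of \cite[Proposition~1.8]{EKS22} is equivalent to
\[
\frac1{S_{\rmm_{\lambda,t}}(y)}=ty+\frac{\lambda t+b}2+\sqrt{\frac{(\lambda t+b)^2}4+bty}.
\]
This function is analytic off $(-\infty,-\lambda]$, maps $\C^+$ into $\C^+$, and is positive on $(-\lambda,\infty)\supset(-1,0)$. Hence $\log S_{\rmm_{\lambda,t}}(z/(1-z))$ is analytic on $\C\setminus\R_+$, real on the negative axis, and maps $\C^+$ into $\C^-$. By \cite[Theorem~6.13]{BV93}, these properties imply that $\rmm_{\lambda,t}$ is $\boxtimes$-infinitely divisible. Its square root has an $S$-transform that is analytic and nonzero at $0$, so it has compact support. This proves the last assertion.

Proposition~\ref{prop:order} follows by solving \eqref{eq:addtime} for $n$. \qed

\section{Concluding remarks}\label{sec:remarks}

1. Theorem~\ref{thm:S} covers all integer orders $n\ge2$, but we have not treated real orders $1<n<2$. The assumption $s\le1/2$ is used in Lemma~\ref{lem:disk} and in showing that $\varphi\in\C^-$. Does \eqref{eq:T} still give the optimal time in that range?

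2. The extremal measures of the two problems look quite different. In Theorem~\ref{thm:R} the two atoms have equal weights. In Theorem~\ref{thm:S} with $\lambda=1$ and $n=2$, numerical evaluation of the construction gives a weight of about $0.004$ for the nonzero atom. So in this case the last obstruction to \eqref{eq:factor} comes from a small outlying part of the initial spectrum.

3. The identity and the inequality in Lemma~\ref{lem:coord} do not depend on the evolution equation. It would be interesting to know whether they also give sharp times for the free Jacobi process and for the circular models discussed in \cite[Section~5]{EKS22}.

\end{document}
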